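# The trade-off between discretization error and sampling error in the Expected Threat model

Claude

*Autonomous unpublished manuscript*

## Abstract

The Expected Threat model treats all situations in one of its $M$ grid cells as equal. Existing guidance on the grid size measures the sampling error and takes the Markov chain on the grid as the truth. In this study, the Markov assumption is dropped, and the true scoring probability is allowed to vary by $\pm r$ within a cell. The model amplifies $r$ by a computable factor. This factor is at most $\sqrt{2\bar H\log(e/\bar p)}$, where $\bar H$ is the expected remaining length of a possession and $\bar p$ the probability of visiting the cell, both in the grid chain. The constant 2 is sharp.

A modified estimator with a parameter $\delta>0$ has a factor of about $\log(1/p)/\delta$, where $p$ is the true probability of visiting the cell. This factor does not depend on the length of possessions. If the route of the ball is Markov on the grid, the leading sampling term is only $\cosh\delta$ times the usual one. In the worst case, no estimator with this sampling term improves the factor by more than $2+o(1)$ as $p\to0$. The finite-sample bound assumes independent possessions with expected remaining length at most $H$, and of the order of $e^{2\delta}H^2\log M$ events per cell. It leads to a rule that selects among nested grids without knowledge of $r$.

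## 1 Introduction

Football clubs use the Expected Threat model [1, 2] to turn event data into scoring probabilities. The moves of the ball between $M$ cells are counted, and the probability of scoring is computed for the resulting Markov chain. Van Arem et al. [3] studied how the maximal sampling error grows with $M$, and they recommend the finest grid for which it stays acceptable. Their ground truth is the chain on the grid itself. They therefore measure the cost of a finer grid, but not its benefit.

However, situations in one cell are not equally dangerous. Because the model passes values from cell to cell, the resulting error can be collected many times. In reinforcement learning, the same method is known as temporal difference learning with state aggregation. The classical bound on its maximal error multiplies the error within a cell by the horizon [4, 5]. This order is optimal for separate transitions drawn from an arbitrary distribution [6]. For data generated by the process itself, square-root factors are known in the mean-square norm [7]. The bias has also been analyzed in molecular dynamics [8].

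The amplification disappears if one simply averages the outcomes of the possessions that visit a cell. This direct average can have a much larger variance [9], and the finite-sample comparison in [10] assumes a correct Markov model. Multi-step methods interpolate between the two estimators and exchange one type of error for the other [11, 12].

The aim of this study is to determine how much of this exchange is necessary for the maximal error. Theorem 1 gives the exact worst-case amplification of the Expected Threat model. Theorems 2 and 3 show that its dependence on the length of possessions can be removed at a small cost in variance. Theorem 4 shows that the remaining logarithm is necessary. Corollary 5 then selects the grid from the data.

Several ideas are borrowed. The weights below follow a no-trade band, as in portfolio selection with transaction costs [13]. Their recursion and its decomposition into switches come from the theory of hysteresis [14]. Entropy was used to bound the variation of a martingale in [15]. Correcting a first estimate with balancing weights follows [16], and the selection rule is of the type in [17].

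## 2 Expected Threat

A possession consists of cells $S_0,\dots,S_{\tau-1}\in\{1,\dots,M\}$ and an outcome $Y\in\{0,1\}$, where $1$ is a goal. Assume that $E\tau<\infty$. The filtration $\mathcal F_t$ describes the situation at event $t$. It contains the cells visited so far and whether the possession has ended, and it reveals $Y$ at time $\tau$. It may also contain exact locations or other context. The true scoring probability is
$$V_t=P(Y=1\mid\mathcal F_t).$$
Sums over $t$ run over $0\le t<\tau$. Let $\nu(x)>0$ be the expected number of visits to cell $x$, and let $p_x$ be the probability of visiting it.

The flexibility of the grid is described by any map $a$ and number $r$ such that
$$|V_t-a(S_t)|\le r\quad\text{almost surely, for all }t<\tau. \tag{1}$$
No map on the grid has a maximal error below the smallest such $r$. An estimate within $\varepsilon$ of $a(s)$ is within $\varepsilon+r$ of the truth in every situation in cell $s$.

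With unlimited data, counting produces the starting distribution $\mu$, the transition probabilities $T(x,y)$, and the fraction $g(x)$ of events in $x$ that end the possession with a goal. These define the *grid chain*. It satisfies $\nu=\mu+\nu T$, and it can terminate from every cell. Hence $G=(I-T)^{-1}$ exists, and the Expected Threat is $xT=Gg$.

It is useful to write $xT(s)$ as a weighted average of outcomes. Let $z_t\ge0$ be a bounded adapted process, with $z_{-1}=0$ and $\Delta z_t=z_t-z_{t-1}$. Call $z$ *balanced for $s$* if
$$E\sum_t\Delta z_t\,1\{S_t=x\}=1\{x=s\}\quad\text{for all }x. \tag{2}$$
Its *turnover* is $\Lambda(z)=E\sum_t|\Delta z_t|$. Since $E[\Delta z_tY]=E[\Delta z_tV_t]$, a balanced process satisfies
$$E[z_{\tau-1}Y]-a(s)=E\sum_t\Delta z_t\big(V_t-a(S_t)\big). \tag{3}$$
The right-hand side is at most $\Lambda(z)r$ in absolute value.

Put $w(x)=G(s,x)/\nu(x)$. The process $z_t=w(S_t)$ is balanced because $G(I-T)=I$, and $E[z_{\tau-1}Y]=xT(s)$. Its turnover is
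$$\Lambda_s=\sum_y\mu(y)w(y)+\sum_{x,y}\nu(x)T(x,y)\,|w(y)-w(x)|.$$
In the grid chain, $\bar p_s=1/w(s)$ is the probability of visiting $s$, and $\bar H_s=\sum_xG(s,x)$ is the expected remaining length from $s$. If $\|T\|_\infty<1$, then $\bar H_s\le1/(1-\|T\|_\infty)$.

**Theorem 1.**

(a) *For every law of possessions as above,*
$$|xT(s)-a(s)|\le\Lambda_s\,r\qquad\text{and}\qquad\Lambda_s\le\sqrt{2\bar H_s\log(e/\bar p_s)}.$$

(b) *Fix a grid chain in which both a goal and a loss of the ball are possible from every cell. For all sufficiently small $r$, there are two laws with this grid chain that satisfy (1) with $a(s)=xT(s)+\Lambda_sr$ and $a(s)=xT(s)-\Lambda_sr$, respectively.*

(c) *The constant 2 in (a) cannot be reduced, even among the chains in (b).*

All proofs are in the appendix. Part (b) shows that no formula in $(\mu,T,g)$ has a smaller worst-case error than the Expected Threat. An improvement has to use more information, such as which events belong to the same possession.

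The amplification occurs in simple examples. Let the ball make a symmetric random walk on $1,\dots,2M$, with $M$ even, starting at $M$ or $M+1$ with equal probability. It is lost at $0$ and scored at $2M+1$. Merge the positions in pairs, so that $r=1/(4M+2)$.

A position $i\le M$ is visited $i$ times on average. With $xT(0)=0$, the increments $d_j=xT(j)-xT(j-1)$ therefore satisfy $2j\,d_{j+1}=(2j-1)d_j$ for $j\le M/2$. Thus $d_j$ is asymptotically proportional to $j^{-1/2}$. By symmetry, the value at a fraction $u\le1/2$ of the pitch tends to $\sqrt{u/2}$ as $M\to\infty$, while the truth tends to $u$. The error at $u=1/8$ tends to $1/8$, although $r\to0$.

## 3 Methods

The weight $w(S_t)$ changes whenever the ball changes cell, even if it returns immediately. The remedy is to change the weight only when it is far from its intended level. Fix $\delta\ge0$ and levels $l(x)\ge0$, and define the *banded weights* by
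$$z_t=\min\big\{\max\{z_{t-1},\,l(S_t)\},\ e^{2\delta}l(S_t)\big\}. \tag{4}$$
For $\delta=0$ and $l=w$, this is the original model.

For $\delta>0$ and $0<p\le1$, let $K(\delta,p)$ be the root $K>1$ of
$$\delta K=1+\delta+\log(K/p).$$
It decreases in $p$ and satisfies
$$K(\delta,p)\le2+\frac2\delta\log\frac2{\delta p},\qquad K(\delta,p)\sim\frac{\log(1/p)}{\delta}\quad(p\to0).$$

**Theorem 2.** *For every law of possessions as in Section 2, every cell $s$ and every $\delta>0$, there are levels for which (4) is balanced for $s$. For any such levels,*
$$\Lambda(z)\le K(\delta,p_s),\qquad z_t\le K(\delta,p_s)/p_s,\qquad |E[z_{\tau-1}Y]-a(s)|\le K(\delta,p_s)\,r.$$

These bounds involve neither the length of possessions nor the number of cells. In the random walk above, $p_s\ge1/2$, so the error is $O(1/M)$. The proof gives an iteration that converges to suitable levels.

To obtain an estimator, divide independent possessions into three batches of sizes $m$, $m$ and $n\ge m$. Write $\hat E_1,\hat E_2,\hat E_3$ for the batch averages. For each cell $s$, proceed as follows.

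1. Choose levels for which (4) is balanced for $s$ under the empirical distribution of the first batch. Take zero levels if this batch does not visit $s$.
2. Let $\tilde a(x)$ be the mean outcome of the possessions in the second batch that visit $x$, or zero if there are none.
3. With the convention $\tilde a(S_\tau)=Y$, put
$$\check a(s)=\tilde a(s)+\hat E_3\sum_tz_t\big(\tilde a(S_{t+1})-\tilde a(S_t)\big). \tag{5}$$

The estimator uses only cells and outcomes, and it returns one number per cell.

## 4 Results

Assume from now on that
$$E[\tau-t\mid\mathcal F_t]\le H\quad\text{on }\{t<\tau\}. \tag{6}$$
Let $\nu_*=\min_x\nu(x)$. Let $\gamma(x)$ be the essential supremum of $\operatorname{Var}(V_{t+1}\mid\mathcal F_t)$ over the situations in cell $x$, and define
$$\|f\|^2=\sum_x\frac{\gamma(x)f(x)^2}{\nu(x)}.$$
Let $\Gamma_t(x)$ be the expected number of visits to $x$ from time $t$ onwards, given $\mathcal F_t$. Let $\Gamma(s)=\nu(s)^{-1}E\sum_t1\{S_t=s\}\Gamma_t$ be the average of this vector over the visits to $s$. Put
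$$\sigma(s)=\|\Gamma(s)\|,\qquad\sigma_*=\operatorname{ess\,sup}\|\Gamma_t\|,\qquad\kappa=\operatorname{ess\,sup}\|\Gamma_t-\Gamma(S_t)\|,$$
where the suprema include all $t<\tau$.

The *route is Markov* if, given $\mathcal F_t$, the law of the next cell or of termination depends only on $S_t$. The outcome may still depend on the whole history. In this case $\Gamma(s)=G(s,\cdot)$ and $\kappa=0$. If the grid model is exact, including the outcome, then $\sigma(s)^2/n$ is the asymptotic variance of the usual Expected Threat estimator, which is efficient [9, 10].

**Theorem 3.** *Assume (1) and (6). Fix a cell $s$, $\delta>0$, $\alpha\in(0,1)$ and $L\ge\log(100M/\alpha)$. Put $K=K(\delta,p_s/2)$, and suppose that*
$$\rho:=9e^{\delta}H\sqrt{\frac{L}{m\nu_*}}\le\frac12 .$$
*Then, with probability at least $1-\alpha$,*
$$|\check a(s)-a(s)|\le(1+8\rho)Kr+\varsigma(s)\sqrt{\frac{2\log(4/\alpha)}{n}}+K\rho^2, \tag{7}$$
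*where*
$$\varsigma(s)=\min\Big\{\cosh\delta\,\big(\sigma(s)+2K\kappa+2K\rho\sigma_*\big),\ \ 2K\sigma_*\cosh\delta,\ \ K/\sqrt{p_s}\Big\}.$$

Replacing $\alpha$ by $\alpha/M$ bounds the maximal error. The number $m\nu_*$ is the expected number of events in the least visited cell of a small batch. The length $H$ appears explicitly only through $\rho$, which vanishes as this number grows.

The first bound in $\varsigma(s)$ shows that little precision is lost. If the route is Markov and $\rho\to0$, it tends to $\sigma(s)\cosh\delta$. For $\delta=0.3$, this is an increase of less than 5%. The other two bounds are useful without any Markov property. The last shows that the sampling term is never worse than the worst-case term $1/\sqrt{np_s}$ of the direct average, up to a factor of order $K$.

A fixed decay parameter $\lambda$ in a multi-step method cannot keep the variance under control in this way. Suppose a fraction $p$ of possessions starts in $s$ and moves to $x$, the others start in $x$, and all end there with the same scoring probability. The estimate at $s$ gives weight $\lambda$ to the direct average for $s$ and weight $1-\lambda$ to the overall average. Its asymptotic variance exceeds the efficient one by the factor $1+\lambda^2(1-p)/p$, which is unbounded for every $\lambda>0$.

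The next theorem shows that the exchange between $K$ and $\cosh\delta$ is nearly optimal among all estimators.

**Theorem 4.** *Let $\delta>0$ and $M\ge2$. There are a cell $s$, a level $\alpha\in(0,1)$ and laws $P_\theta$ on $M$ cells, for $\theta$ near zero, with the following properties.*

(a) *The laws have a common Markov route, and $P_0$ is an exact grid model. The law $P_\theta$ satisfies (1) with a map $a_\theta$ and $r=|\theta|$. For fixed $\delta$, $\log(1/p_s)=2\delta M+O(1)$.*

(b) *No estimator $\hat a_n$ based on $n$ independent possessions satisfies, for every fixed real $h$ and $\theta=h/\sqrt n$,*
$$|\hat a_n-a_\theta(s)|\le(M-1)r+\sigma(s)\cosh\delta\,\sqrt{\frac{2\log(4/\alpha)}n}+o(n^{-1/2})$$
*with $P_\theta$-probability at least $1-\alpha-o(1)$. Here $\sigma(s)$ is computed under $P_0$.*

With two small batches of size $\lceil n^{3/4}\rceil$, Theorem 3 gives exactly this guarantee with $K$ in place of $M-1$. In this family, $K\sim2M$ as $M\to\infty$. Thus, for every fixed $\delta$, the amplification factor of (5) is optimal within a factor $2+o(1)$.

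## 5 Rule of thumb

Consider nested grids $k=1,\dots,J$, from coarse to fine, with the same filtration and $M_J$ cells in the finest grid. Let $r_k$ be the smallest $r$ in (1) for grid $k$. These unknown numbers do not increase with $k$.

Fix $\delta>0$ and put $L=\log(100JM_J^2/\alpha)$. Suppose that $H$ and lower bounds for the cell frequencies $\nu(x)$ are known. Since $p_x\ge\nu(x)/H$, they give an upper bound $K$ for all factors in Theorem 3 and an upper bound $\rho_k$ for $\rho$ on grid $k$. Compute $\check a_k$ on each grid, together with
$$\hat\sigma_k(s)^2=\hat E_3\sum_tz_t^2\big(\tilde a(S_{t+1})-\tilde a(S_t)\big)^2,\qquad\beta_k=\max_s\hat\sigma_k(s)\sqrt{2L/n}+2K\rho_k^2 .$$
Let $\hat k$ minimize
$$\beta_k+\max_{j\ge k}\big(\|\check a_k-\check a_j\|_\infty-\beta_j\big)_+ . \tag{8}$$
In words: *choose the grid with the smallest sum of its own sampling error and its excess disagreement with the finer grids.*

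**Corollary 5.** *Assume (6) and $\rho_k\le1/2$ for all $k$. With probability at least $1-\alpha$, the maximal error of the selected model, relative to the true scoring probability $V_t$, is at most*
$$\min_k\Big\{25Kr_k+4\max_s\varsigma_k(s)\sqrt{2L/n}+12K\rho_k^2\Big\}.$$

The rule thus balances the benefit and the cost of flexibility without knowing $r_k$ or the variances. Users of the original model can separately compute $\Lambda_s$ from their fitted chain, to see how strongly it can amplify differences within cells.

These results are theoretical and have not been tested on match data. The constants are conservative, and the condition $\rho\le1/2$ requires far more than one season of events on the usual grids. The gain over the original model is largest for long sequences, such as those in tracking data.

## Appendix: Proofs

### A.1 Turnover

Write $D(u,v)=u\log(u/v)-u+v\ge0$, with $D(0,0)=0$.

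**Lemma 1.** *If $\delta\ge0$ and the weights (4) are balanced for $s$, then*
$$\delta\Lambda(z)+E\sum_tD(z_{t-1},z_t)\le1+\delta+\log l(s).$$

*Proof.* In a cell with $l(x)=0$, we have $z_t=0$ and $\Delta z_t\le0$. Balance then forces $x\ne s$ and $\Delta z_t=0$ almost surely, so these cells can be ignored.

If $\Delta z_t>0$, then $z_t=l(S_t)$. If $\Delta z_t<0$, then $z_t=e^{2\delta}l(S_t)$. In both cases,
$$\Delta z_t\big(\delta+\log l(S_t)\big)=\delta|\Delta z_t|+\Delta z_t\log z_t .$$
With $\Phi(z)=z\log z-z$, the last term equals $\Phi(z_t)-\Phi(z_{t-1})+D(z_{t-1},z_t)$. Sum over $t$ and take expectations. By (2), the left-hand side becomes $\delta+\log l(s)$. The claim follows from $\Phi(0)=0$ and $\Phi\ge-1$. ∎

**Proof of Theorem 1(a).** The first inequality is (3). For the second, use Lemma 1 with $\delta=0$ and the pointwise Pinsker inequality $D(u,v)\ge3(u-v)^2/(2u+4v)$. Since $E\sum_tz_{t-1}\le E\sum_tz_t=\bar H_s$, Cauchy–Schwarz gives
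$$\Lambda_s^2\le E\sum_t\frac{2z_{t-1}+4z_t}{3}\cdot E\sum_tD(z_{t-1},z_t)\le2\bar H_s\big(1+\log w(s)\big).\qquad∎$$

**Proof of Theorem 2.** Let $b_x(l)$ denote the left-hand side of (2). It is continuous and positively homogeneous in $l$. Raising $l(y)$ raises the weights, and $\Delta z_t$ is nonincreasing in the incoming weight. Hence raising $l(y)$ cannot increase $b_x$ for $x\ne y$.

Suppose that $l\ne0$, and let $A$ be the set where $l$ is maximal. Then $z_t\le\max l$, with equality at every visit to $A$ and strict inequality before the first visit. Therefore
$$b_x\ge0\quad(x\in A),\qquad\sum_{x\in A}b_x>0. \tag{9}$$

Start with $l(s)=1$ and $l=0$ elsewhere, so that $b_x\le0$ for all $x\ne s$. Run cyclically through the cells $x\ne s$, each time raising $l(x)$ until $b_x=0$. By (9) and continuity, this is possible with $l(x)\le1$. Each step preserves $b_y\le0$ for all $y\ne s$. The levels increase to a limit at which $b_x=0$ for all $x\ne s$. By (9), $b_s>0$ at this limit, and rescaling gives (2).

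For any balanced levels, (9) shows that $l$ is maximal at $s$. Thus $z_t\le l(s)$, and every possession that visits $s$ reaches the weight $l(s)$. It follows that $p_sl(s)\le\Lambda(z)$. Lemma 1 now gives
$$\delta\Lambda(z)\le1+\delta+\log\big(\Lambda(z)/p_s\big),$$
so $\Lambda(z)\le K(\delta,p_s)$. The other two bounds follow from $z_t\le\Lambda(z)/p_s$ and (3). ∎

The stated upper bound on $K$ follows from $\log K\le\delta K/2-1+\log(2/\delta)$.

### A.2 Lower bounds

**A perturbation.** Fix a grid chain with positive goal probabilities $g(y)$ and loss probabilities $d(y)$. Give the first event the fictitious predecessor $\circ$, with $w(\circ)=0$. Put $F(x,y)=\nu(x)T(x,y)$ and $F(\circ,y)=\mu(y)$.

Let $\chi(x,y)=-1$ if $w(y)>w(x)$, and $\chi(x,y)=1$ otherwise. For a vector $\psi$, define
$$\bar\chi(y)=\frac1{\nu(y)}\sum_xF(x,y)\chi(x,y),\qquad\phi(x,y)=\psi(y)+\chi(x,y)-\bar\chi(y).$$
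Under $P_\theta$, the route follows $(\mu,T)$. After arrival in $y$ from $x$, the goal probability is $g(y)+\theta\phi(x,y)$ and the loss probability is $d(y)-\theta\phi(x,y)$. For small $|\theta|$, this is a law with grid chain $(\mu,T,g+\theta\psi)$. Use the natural filtration.

Let $a_\theta$ solve
$$a_\theta(y)=g(y)+\theta\big(\psi(y)-\bar\chi(y)\big)+\sum_{y'}T(y,y')\big(a_\theta(y')+\theta\chi(y,y')\big).$$
Then $a_\theta(y)+\theta\chi(x,y)$ solves the scoring equation for the chain of pairs $(x,y)$. Hence $V_t=a_\theta(S_t)+\theta\chi(S_{t-1},S_t)$, and (1) holds with $r=|\theta|$. By (3),
$$a_\theta(s)=(Gg)(s)+\theta\dot a,\qquad\dot a=(G\psi)(s)+\Lambda_s. \tag{10}$$

**Proof of Theorem 1(b).** Take $\psi=0$ and $\theta=\pm r$ in (10). ∎

**An extremal chain.** Let $q=e^{-2\delta}$ and $s=1$. Every possession starts in $M$. It moves up with probability $1/(1+q)$ and down otherwise. A move down from $1$ stays in $1$, and a move up from $M$ loses the ball. Balancing the flows between neighbouring cells gives
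$$\nu^0(j)=(1+q)q^{M-j},\qquad G^0(1,j)=(1-q^{M+1-j})\coth\delta,\qquad w(j)=\sum_{i=0}^{M-j}q^{-i}.$$
The expected number of moves between $j$ and $j+1$ is $q^{M-j}$ in each direction, and $w(j)-w(j+1)=q^{j-M}$. Therefore
$$\Lambda_1=2M-1,\qquad\bar H_1\le M\coth\delta,\qquad\log(1/p_1)=\log w(1)=2\delta M+O(1).$$
In every cell, the arrivals with $\chi=-1$ and $\chi=1$ occur in the ratio $1:q$. The variance of $\chi$ over the arrivals in a cell is thus $4q/(1+q)^2=\cosh^{-2}\delta$.

Now modify the chain. In cell $j$, a goal is scored with probability $\varepsilon\nu^0(j)$ and the ball is lost with probability $\sqrt\varepsilon$. Otherwise it moves as before. As $\varepsilon\to0$, the quantities above converge to their original values, and $\chi$ is unchanged for small $\varepsilon$.

**Proof of Theorem 1(c).** For these chains,
$$\liminf_{M\to\infty}\ \lim_{\varepsilon\to0}\ \frac{\Lambda_1^2}{2\bar H_1\log(e/\bar p_1)}\ge\frac{\tanh\delta}{\delta}.$$
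The right-hand side tends to $1$ as $\delta\to0$. ∎

**Proof of Theorem 4.** Apply the perturbation to the modified chain, with
$$\Sigma=\sum_jG^0(1,j)^2<M\coth^2\delta,\qquad\Omega=\frac{M}{\cosh^2\delta},\qquad c=\frac\Omega M,\qquad\psi=c\,G^0(1,\cdot).$$
Part (a) holds for sufficiently small $\varepsilon$.

The last two cells and the outcome form a sufficient statistic. It takes finitely many values, with probabilities that are linear in $\theta$. The Fisher information at zero is
$$\mathcal I=\sum_{x,y}F(x,y)\phi(x,y)^2\Big(\frac1{g(y)}+\frac1{d(y)}\Big).$$
Under $P_0$, all scoring probabilities are $O(\varepsilon)$, so $\gamma(j)=\varepsilon\nu^0(j)+O(\varepsilon^2)$. As $\varepsilon\to0$, it follows that
$$\sigma(s)^2/\varepsilon\to\Sigma,\qquad\varepsilon\mathcal I\to c^2\Sigma+\Omega,\qquad\dot a-(M-1)\to c\Sigma+M.$$
Consequently,
$$\frac{(\dot a-M+1)^2}{\sigma(s)^2\mathcal I}\to\frac{(c\Sigma+M)^2}{\Sigma(c^2\Sigma+\Omega)}=1+\frac{M^2}{\Sigma\Omega}>\cosh^2\delta .$$

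Fix a small $\varepsilon$, and then $\eta\in(0,1)$ such that $(1-\eta)(\dot a-M+1)>\sigma(s)\sqrt{\mathcal I}\cosh\delta$. Put $h=(1-\eta)\sqrt{2\log(4/\alpha)/\mathcal I}$.

Suppose an estimator has the guarantee in (b). By (10), the sign of $\hat a_n-a_0(s)$ then tests $\theta=h/\sqrt n$ against $\theta=-h/\sqrt n$ with both errors at most $\alpha+o(1)$. The log-likelihood ratio is asymptotically $N(\pm2h^2\mathcal I,4h^2\mathcal I)$. By the Neyman–Pearson lemma, the larger error is asymptotically at least
$$P\Big(N(0,1)>(1-\eta)\sqrt{2\log(4/\alpha)}\Big).$$
This exceeds $\alpha$ when $\alpha$ is small, a contradiction. ∎

### A.3 The finite-sample bound

Two published inequalities are used.

- **Bernstein's inequality in Euclidean space [18].** Suppose $E\|X-EX\|^j\le j!\,vc^{j-2}/2$ for all $j\ge2$. The mean of $k$ independent copies of $X$ is within $\sqrt{2vy/k}+2cy/k$ of $EX$ with probability at least $1-2e^{-y}$.
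- **Freedman's inequality [19].** Consider a martingale that starts at zero and has increments bounded by $b$. The probability that its absolute value exceeds $\sqrt{2vy}+2by/3$ while its predictable variation is at most $v$ is at most $2e^{-y}$.

**Lemma 2.** *Let $W=\sum_{t\ge0}\xi_t$, where the $\xi_t\ge0$ are adapted and $E[\sum_{u\ge t}\xi_u\mid\mathcal F_t]\le c$. If $\|X\|\le W$, then the mean of $k$ independent copies of $X$ is within*
$$4\sqrt{c\,EW\,y/k}+4cy/k$$
*of $EX$ with probability at least $1-2e^{-y}$. For $X=W$ with sample mean $\overline W$, this event implies*
$$-5\sqrt{cy/k}\le\sqrt{\overline W}-\sqrt{EW}\le2\sqrt{cy/k}.$$

*Proof.* We have $W^j\le j!\sum_{t_1\le\dots\le t_j}\xi_{t_1}\cdots\xi_{t_j}$. Successive conditioning gives $EW^j\le j!\,c^{j-1}EW$. Hence $E\|X-EX\|^j\le2^jj!\,c^{j-1}EW$, and Bernstein's inequality applies with parameters $8c\,EW$ and $2c$. The last claim follows by completing squares. ∎

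The next lemma is uniform over all $M$ levels, but costs only a factor $\log M$.

**Lemma 3.** *Assume (6) and $\rho\le1/2$. Let $\Xi_t$ be a fixed process in the unit ball of a Euclidean space, and let $\hat E$ be the average over at least $m$ independent possessions. With probability at least $1-8Me^{-L}$, all choices of levels satisfy*
$$\Big\|(\hat E-E)\sum_t\Delta z_t\,\Xi_t\Big\|\le\rho\Lambda(z).$$
*The same holds with $\sum_t|\Delta z_t|$ in place of $\sum_t\Delta z_t\,\Xi_t$.*

*Proof.* For $u>0$, put
$$I_t^u=1\{z_t>u\},\qquad B_u=\{x:l(x)>u\},\qquad A_u=\{x:e^{2\delta}l(x)>u\}.$$
By (4), the switch $I^u$ is set to one in $B_u$, is set to zero outside $A_u$, and is unchanged elsewhere. It therefore depends on the levels only through the pair $B_u\subseteq A_u$. Moreover,
$$\Delta z_t=\int_0^\infty\Delta I_t^u\,du,\qquad|\Delta z_t|=\int_0^\infty|\Delta I_t^u|\,du.$$

Fix a pair $B\subseteq A$ with $A$ nonempty, and let $U$ count its upward switches. Both $\|\sum_t\Delta I_t\Xi_t\|$ and $\sum_t|\Delta I_t|$ are at most $2U$. Apply Lemma 2 with $W=2U$, $c=2H$ and $y=|A|L$. The deviation for this pair is at most
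$$8\sqrt{H\,EU\,|A|L/m}+8H|A|L/m. \tag{11}$$
There are at most $(2M)^j/j!$ pairs with $|A|=j$. Thus (11) holds for all pairs, except with probability at most $2(\exp(2Me^{-L})-1)\le8Me^{-L}$. For $A=\emptyset$ the switch vanishes.

It remains to integrate over $u$. First, $\int EU_u\,du\le\Lambda(z)$. Second, (6) gives
$$\sum_x\nu(x)l(x)\le E\sum_tz_t=E\sum_t\Delta z_t\,(\tau-t)\le H\Lambda(z), \tag{12}$$
so that $\int|A_u|\,du=e^{2\delta}\sum_xl(x)\le e^{2\delta}H\Lambda(z)/\nu_*$. By Cauchy–Schwarz, the integral of (11) is at most
$$8\Lambda(z)\big(\rho/9+\rho^2/81\big)\le\rho\Lambda(z).\qquad∎$$

**Proof of Theorem 3.**

*Step 1: the small batches.* By (6), $p_x\ge\nu_*/H$, so $mp_x\ge324L$. By Chernoff's bound, each small batch contains at least $mp_x/2$ possessions that visit $x$, for every $x$. This fails with probability at most $2Me^{-L}$.

The mean outcome of a possession that visits $x$ is the mean of $V_t$ at its first visit, which is within $r$ of $a(x)$. Put $f=a-\tilde a$. Conditionally on which possessions visit $x$, Hoeffding's inequality applies. A union bound gives
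$$\|f\|_\infty\le r+\sqrt{HL/(m\nu_*)}\le r+\rho/9,$$
except with probability $2Me^{-L}$.

Apply Theorem 2 to the empirical distribution of the first batch. It gives $\hat E_1\sum_t|\Delta z_t|\le K$ and $z_t\le l(s)\le\bar z:=2K/p_s$. Lemma 3 for the first and third batches then gives
$$\Lambda(z)\le\frac K{1-\rho}\le2K,\qquad\hat E_3\sum_t|\Delta z_t|\le(1+4\rho)K.$$
Here and below, expectations of $z$ refer to a new possession, with the levels held fixed. Note also that
$$\bar zL/n\le2K\rho^2/81. \tag{13}$$

*Step 2: decomposition.* Put $Z=\sum_tz_t(V_{t+1}-V_t)$. Summation by parts in (5), together with balance on the first batch, gives
$$\check a(s)-a(s)=\hat E_3Z+\hat E_3\sum_t\Delta z_t\big(V_t-a(S_t)\big)+(\hat E_3-\hat E_1)\sum_t\Delta z_t\,f(S_t). \tag{14}$$
The second term is at most $(1+4\rho)Kr$ in absolute value.

The vector $f$ depends only on the second batch. Conditionally on that batch, Lemma 3 applies to the other two. It bounds the third term by
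$$2\rho\Lambda(z)\|f\|_\infty\le4\rho Kr+\tfrac49K\rho^2.$$

*Step 3: the martingale term.* Condition on the first batch. Let $Q=\sum_tz_t^2\operatorname{Var}(V_{t+1}\mid\mathcal F_t)$ and $\sigma_z^2=EQ$. The expected remaining quadratic variation of $V$ at time $t$ is $V_t(1-V_t)\le1/4$. Lemma 2 with $c=\bar z^2/4$ therefore gives
$$(\hat E_3Q)^{1/2}\le\sigma_z+\bar z\sqrt{L/n}.$$
Apply Freedman's inequality to the concatenated possessions of the third batch. Outside a further event of probability $\alpha/2$,
$$|\hat E_3Z|\le\sigma_z\sqrt{2\log(4/\alpha)/n}+3\bar zL/n.$$
With (13) and (14), this proves (7) with $\sigma_z$ in place of $\varsigma(s)$.

*Step 4: the variance.* Put
$$o(x)=E\sum_tz_t1\{S_t=x\}=E\sum_t\Delta z_t\,\Gamma_t(x).$$
A random variable $\zeta\in[l,e^{2\delta}l]$ satisfies Kantorovich's inequality $E\zeta^2\le\cosh^2\delta\,(E\zeta)^2$. This follows from $E(\zeta-l)(e^{2\delta}l-\zeta)\ge0$. Applying it to the weights at the visits to each cell gives $\sigma_z\le\|o\|\cosh\delta$.

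Clearly $\|o\|\le\Lambda(z)\sigma_*\le2K\sigma_*$. Next, balance gives $\hat E_1\sum_t\Delta z_t\Gamma(S_t)=\Gamma(s)$, and $\|\Gamma(x)\|\le\sigma_*$ for all $x$. One more application of Lemma 3 yields
$$\|o\|\le\Big\|E\sum_t\Delta z_t\Gamma(S_t)\Big\|+\Lambda(z)\kappa\le\sigma(s)+2K\rho\sigma_*+2K\kappa.$$
Finally,
$$\sigma_z^2\le\bar z\,E\sum_tz_t(V_{t+1}-V_t)^2=\bar z\,E\sum_t\Delta z_t\,V_t(1-V_t)\le K^2/p_s.$$
Thus $\sigma_z\le\varsigma(s)$.

Lemma 3 was used five times and Lemma 2 once more. Including Step 1, the total failure probability is at most $46Me^{-L}+\alpha/2\le\alpha$. ∎

### A.4 Selection of the grid

**Proof of Corollary 5.** Fix a grid and a cell, and continue the preceding proof with $\alpha/(JM_J)$ in place of $\alpha$. Put $R=\sum_tz_t^2(V_{t+1}-V_t)^2$, so that $ER=\sigma_z^2$. Apply Lemma 2 to $R$ with $c=5\bar z^2/4$, and to $\sum_tz_t^2$ with $c=H\bar z^2$. The additional failure probability $4e^{-L}$ fits within the preceding budget. Using (12), (13) and $\bar z\le2KH/\nu_*$, we obtain
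$$\big|(\hat E_3R)^{1/2}-\sigma_z\big|\sqrt{2L/n}\le\frac{K\rho^2}{5},\qquad\Big(\hat E_3\sum_tz_t^2\Big)^{1/2}\sqrt{L/n}\le\frac{K\rho}{4}.$$

Since $|V_t-\tilde a(S_t)|\le2r+\rho/9$, the triangle inequality gives
$$\big|\hat\sigma(s)-(\hat E_3R)^{1/2}\big|\le2(2r+\rho/9)\Big(\hat E_3\sum_tz_t^2\Big)^{1/2}.$$
Together, these bounds show that
$$|\hat\sigma(s)-\sigma_z|\sqrt{2L/n}\le Kr+K\rho^2. \tag{15}$$

Take a union bound over all cells and grids. By (15) and Step 3, the maximal error of $\check a_k$ relative to $V_t$ is at most $B_k+\beta_k$, where $B_k=7Kr_k$ is nonincreasing in $k$. For $j\ge k$, it follows that
$$\|\check a_k-\check a_j\|_\infty-\beta_j\le2B_k+\beta_k.$$
The criterion (8) is therefore at most $2B_k+2\beta_k$ at $k$, and hence also at $\hat k$.

If $\hat k\le k$, comparison with $\check a_k$ bounds the error of $\check a_{\hat k}$ by
$$(2B_k+2\beta_k)+\beta_k+(B_k+\beta_k)=3B_k+4\beta_k.$$
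If $\hat k>k$, the error is at most $B_k+\beta_{\hat k}\le3B_k+2\beta_k$. Finally, (15) and Step 4 give
$$\beta_k\le\max_s\varsigma_k(s)\sqrt{2L/n}+Kr_k+3K\rho_k^2.$$
Substituting this into $3B_k+4\beta_k$ proves the claim. ∎
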